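\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\simi}{\texttt{sim}}
\newcommand{\AUC}{\mathrm{AUC}}
\DeclareMathOperator{\sign}{sign}

\title{A Dataset That Is Hard for Every Embedding:\\ Tight Limits of Prompt Caching via Embedding Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prompt cache avoids a call to a large language model (LLM) when a new prompt and a stored prompt admit a common response, and it usually detects this event by comparing two embeddings. \citet{zhu24} built a dataset on which one given embedding has an AUC of $0.51$, and then raised the AUC by fine-tuning. In this paper, we determine how far any fine-tuning can go. We study random pairs of prompts that have $k$ and $\ell$ acceptable responses and share either one response or none. We prove that the best AUC over all $d$-dimensional embeddings is
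$\frac12+\widetilde\Theta(\min\{1,\sqrt{d/(k\ell)}\})$,
and that an untrained random embedding attains this rate. The encoders are arbitrary, and the hidden factors are polynomial in $\log(dk\ell)$ and the number of bits per coordinate. For prompt streams with $k=\ell$, we prove that the best caching efficiency is $\widetilde\Theta(\min\{1,\sqrt d/\ell\})$. Thus an embedding needs about $\ell^2$ dimensions to beat random guessing by a constant, although $\widetilde O(\ell)$ bits per prompt are enough to decide almost every hit correctly.
\end{abstract}

\section{Introductions}

Serving an LLM is expensive, and many of the prompts it receives could be answered by a response it has already produced. Prompt caching exploits this redundancy \citep{bang23,zhu23}. The cache stores an embedding of each answered prompt and declares a hit when the embedding of a new prompt is similar enough to a stored one.

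\citet{zhu24} pointed out that the right prediction target is whether two prompts can be answered by the same response, which differs from having the same meaning. They selected prompt pairs on which a standard embedding does no better than chance, and fine-tuned it to an AUC of $0.81$. They also proved that the prediction error of fine-tuning tends to zero, assuming that some embedding in the model class represents the target. Their dataset is tailored to the embedding it defeats, and their guarantee assumes that a good embedding exists. This leaves a basic question. Is there a natural dataset that is hard for \emph{all} embeddings of a given dimension, and what accuracy and caching efficiency can that dimension buy?

If each prompt has one acceptable response, the target is an equivalence relation and is easy to embed. The difficulty comes from prompts with many acceptable responses. For example, ``name a prime below $100$'' and ``name an even number below $100$'' have many answers each and exactly one in common. Suppose the two prompts have $k$ and $\ell$ acceptable responses. Summing a random vector for each response detects a common one in dimension about $k\ell$. However, $\widetilde O(k+\ell)$ bits of hash values also detect it. One might therefore hope that a trained nonlinear encoder, which only has to be right on typical pairs, needs far fewer than $k\ell$ dimensions.

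In this paper, we show that it does not. We construct one distribution of prompt pairs on which every $d$-dimensional embedding of polylogarithmic bit precision has advantage $\widetilde O(\sqrt{d/(k\ell)})$ over random guessing (Section~\ref{sec:upper}). A random embedding with one bit per coordinate matches this rate for all $d$, $k$ and $\ell$ (Section~\ref{sec:random}). We then analyze the streaming procedure of \citet{zhu24} and determine its best caching efficiency on this distribution up to logarithmic factors (Section~\ref{sec:stream}).

\subsection{Related works}

\paragraph{Caching.} \citet{zhu23} design caching policies given an oracle that recognizes hits. Recent work studies replacement and online learning over a given embedding space \citep{biton26,atalar26}, and the evaluation of similarity thresholds in deployment \citep{baral26}. We instead optimize over the embedding itself.

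\paragraph{Limits of embedding-based retrieval.} \citet{luan21} analyze random projections of bag-of-words vectors and find that the dimension they need grows with document length. Reading responses as terms, we show that no learned encoder substantially beats random projection at detecting a shared term. \citet{weller25} and \citet{bangachev26} study error-free retrieval in the case $\ell=1$, where the optimal margin needs dimension $\Theta(k\log(n/k))$ for $n$ items. \citet{jayaram26} and \citet{jlmw26} give strong lower bounds for approximating a multi-vector score on every pair of a worst-case dataset. These results do not constrain a predictor that may err on $49\%$ of the pairs. For that question, a bounded-precision form of probabilistic sign-rank \citep{aw17}, the best earlier bound we know is $d=\widetilde\Omega(k+\ell)$, from one-way communication complexity \citep{knr99}. Because hashing solves the problem, that method cannot give more.

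\paragraph{Techniques.} We use hypercontractivity to bound what a short message reveals about a random parity. This idea goes back to \citet{kkl88} and was developed by \citet{gkkrw07} and \citet{brw08}. We also use that a sum of many embeddings is barely longer to describe than one embedding. The closest earlier use of such sums that we know is by \citet{alman26}, who takes random signed sums of columns to prove that the $N\times N$ Walsh--Hadamard matrix is rigid over $\mathbb F_3$ for rank of order $\log^2N$. \citet{hmst24} use unions of random sets in a similar spirit. Our contribution is a reduction that joins these two ideas (Lemma~\ref{lem:product}) and yields the optimal rate for real-valued similarity scores.

\section{Preliminaries}

Let $[n]=\{1,\dots,n\}$ be the set of responses. We identify a prompt with its list of acceptable responses. A new prompt is a list $x\in[n]^k$ and a stored prompt is a list $y\in[n]^\ell$. The ground truth is $P^\star(x,y)=1$ if the lists have a common entry, and $P^\star(x,y)=0$ otherwise.

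\begin{definition}[Embedding of prompts]
An embedding of dimension $d$ is a pair of arbitrary maps $u:[n]^k\to\R^d\setminus\{0\}$ and $v:[n]^\ell\to\R^d\setminus\{0\}$. It is \emph{shared} if the same map is used for all prompts. Its cosine similarity is
\[
\simi(x,y)=\frac{\langle u(x),v(y)\rangle}{\|u(x)\|\,\|v(y)\|}.
\]
\end{definition}

\begin{definition}[Probability via embedding similarity, \citealp{zhu24}]
For a temperature $\lambda\in(0,1]$ and an offset $c\in\R$, the predicted probability of a hit is
$P_{\lambda,c}(x,y)=\sigma(\simi(x,y)/\lambda-c)$, where $\sigma(t)=1/(1+e^{-t})$.
\end{definition}

Our results on $P_{\lambda,c}$ allow arbitrary real coordinates. Hard thresholds and the AUC have no temperature, and for them we use the following assumption instead.

\begin{assumption}[Finite precision]\label{as:bits}
All coordinates of $u$ and $v$ are integers of absolute value at most $2^b$.
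\end{assumption}

Cosine similarity is scale invariant, so this covers every fixed-point or floating-point format. For example, half precision corresponds to $b=40$.

\paragraph{Additional notations.} Logarithms are natural, and $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants. We write
\[
L_\lambda=\log(2k\ell/\lambda),\qquad L_b=b+\log(2dk\ell).
\]
A tilde hides powers of these quantities, and of $\log T$ for a stream of length $T$. A character of a finite abelian group $\Gamma$ is a homomorphism from $\Gamma$ to the complex unit circle. There are exactly $|\Gamma|$ characters.

\section{Algorithms and Theoretical Results}

In this section, we define the hard dataset (Section~\ref{sec:data}), bound the accuracy of every embedding on it (Section~\ref{sec:upper}), and give an embedding that matches the bound (Section~\ref{sec:random}).

\subsection{Construction of the dataset}\label{sec:data}

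Algorithm~\ref{alg:data} generates one prompt pair. It makes no reference to any embedding.

\begin{algorithm}[h]
\caption{Sampling a prompt pair from $\mu_p$}\label{alg:data}
\begin{algorithmic}[1]
\STATE \textbf{Input:} sizes $n,k,\ell$, label $p\in\{0,1\}$.
\STATE Draw $x\in[n]^k$ and $y\in[n]^\ell$ independently and uniformly.
\IF{$p=1$}
\STATE Draw $a\in[k]$ and $i\in[\ell]$ independently and uniformly, and set $x_a\gets y_i$.
\ENDIF
\STATE \textbf{Output:} $(x,y)$.
\end{algorithmic}
\end{algorithm}

We write $\E_p$ for expectation under $\mu_p$, and set $\mu=(\mu_0+\mu_1)/2$. We have $P^\star=1$ under $\mu_1$, and $P^\star=0$ under $\mu_0$ except with probability at most $k\ell/n$. One should think of $n$ as large. If $M_1$ and $M_0$ are the similarities of independent pairs from $\mu_1$ and $\mu_0$, then
\[
\AUC=\Pr(M_1>M_0)+\tfrac12\Pr(M_1=M_0).
\]

\subsection{Accuracy limit for every embedding}\label{sec:upper}

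The following theorem is our main result.

\begin{theorem}[Advantage of an arbitrary embedding]\label{thm:main}
Let $f$ and $g$ be arbitrary maps from $[n]^k$ and $[n]^\ell$ to the unit ball of $\R^d$, and let $M(x,y)=\langle f(x),g(y)\rangle$. Let $\lambda\in(0,1]$, and let $\phi:\R\to[0,1]$ be nondecreasing and $(1/\lambda)$-Lipschitz. Then
\[
\bigl|\E_1\phi(M)-\E_0\phi(M)\bigr|\le
O\left(L_\lambda^{5/2}\min\left\{\sqrt{\frac d{k\ell}},\ \frac1{(\lambda^2k\ell)^{1/4}}\right\}\right).
\]
\end{theorem}

It applies directly to both measures of accuracy used by \citet{zhu24}.

\begin{corollary}[Prediction error and AUC]\label{cor:auc}
For every embedding of dimension $d$, every $\lambda\in(0,1]$ and every $c\in\R$,
\[
\E_\mu\bigl|P^\star-P_{\lambda,c}\bigr|\ge\frac12-\frac{k\ell}{2n}-
O\left(L_\lambda^{5/2}\min\left\{\sqrt{\frac d{k\ell}},\ \frac1{(\lambda^2k\ell)^{1/4}}\right\}\right).
\]
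Under Assumption~\ref{as:bits},
\[
\Bigl|\AUC-\frac12\Bigr|\le O\left(L_b^{5/2}\sqrt{\frac d{k\ell}}\right),
\]
and the same bound holds for $|\mu_1(\simi>\tau)-\mu_0(\simi>\tau)|$ at every threshold $\tau$.
\end{corollary}

The proof of Corollary~\ref{cor:auc} is in Appendix~\ref{app:cor}.

\begin{remark}
Prediction error $0.49$ already requires both $d=\widetilde\Omega(k\ell)$ and $1/\lambda=\widetilde\Omega(\sqrt{k\ell})$. Below either value, the realizability assumption of \citet{zhu24} fails even approximately, whatever the loss function, the encoder size or the amount of training data.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} also covers encoders that see a random wording of the prompt, drawn independently given its list. One fixes a wording for each list on each side, applies the theorem, and averages. The proof is also unchanged if the entries of the lists are drawn i.i.d.\ from a nonuniform distribution.
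\end{remark}

\subsubsection{Proof of Theorem~\ref{thm:main}}

The idea is to add up the embeddings of $\ell$ new prompts. The sum has only $\widetilde O(d)$ bits, yet it depends on $k\ell$ responses. One stored prompt can test one response from each of the $\ell$ new prompts. The individual scores cannot be recovered from the sum, but a character turns their sum into a product. An advantage $\delta$ on one pair then predicts a parity of $\ell$ hidden bits with bias about $(\delta/2)^\ell$. Hypercontractivity limits this bias to $\widetilde O(d/(k\ell))^{\ell/2}$, and taking $\ell$-th roots gives the theorem.

To make this precise, let $\Gamma$ be a finite abelian group and let $D\ge1$ be an integer with $|\Gamma|\le e^D$. Fix any map $F:[n]^k\to\Gamma$, and assign to each $y\in[n]^\ell$ any character $\chi_y$ of $\Gamma$. For a character $\chi$ and a response $s$, define
\[
\Delta(\chi,s)=\frac1k\sum_{a=1}^k\E\bigl[\chi(F(x))\mid x_a=s\bigr]-\E\bigl[\chi(F(x))\bigr],
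\]
where $x$ is uniform on $[n]^k$. By the definition of Algorithm~\ref{alg:data},
\begin{equation}\label{eq:adv}
\E_1\chi_y(F(x))-\E_0\chi_y(F(x))=\E_y\left[\frac1\ell\sum_{i=1}^\ell\Delta(\chi_y,y_i)\right],
\end{equation}
where $y$ is uniform on $[n]^\ell$. The character $\chi_y$ may be chosen after seeing all of $y$. The key lemma says that it still cannot make many terms of this sum large at once.

\begin{lemma}\label{lem:product}
For every set $I\subseteq[\ell]$ of size $j\ge1$,
\[
\E_y\prod_{i\in I}|\Delta(\chi_y,y_i)|^2\le\left(\frac{30\max\{D,j\}}{jk}\right)^j.
\]
\end{lemma}

Lemma~\ref{lem:product} is proved in Appendix~\ref{app:product}. Applying it for every $j$ controls all order statistics of the terms in \eqref{eq:adv}, which leads to the next lemma.

\begin{lemma}\label{lem:char}
For all $\Gamma$, $F$ and $(\chi_y)$ as above,
\[
\bigl|\E_1\chi_y(F(x))-\E_0\chi_y(F(x))\bigr|\le O\left(\log(2\ell)\sqrt{\frac D{k\ell}}\right).
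\]
\end{lemma}

Lemma~\ref{lem:char} is proved in Appendix~\ref{app:char}. It remains to write a similarity threshold as a combination of characters with small total weight.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first prove the bound involving $d$. Let $Q=\lceil\sqrt{k\ell}/\lambda\rceil$. Round each coordinate of $Qf(x)$ and $Qg(y)$ toward zero to obtain integer vectors $\tilde f(x)$ and $\tilde g(y)$ of norm at most $Q$. Then $\widetilde M=\langle\tilde f(x),\tilde g(y)\rangle$ is an integer in $[-Q^2,Q^2]$, and $|\widetilde M/Q^2-M|\le2\sqrt d/Q$. Hence
\begin{equation}\label{eq:round}
\bigl|\phi(\widetilde M/Q^2)-\phi(M)\bigr|\le2\sqrt{d/(k\ell)}.
\end{equation}
Since $\phi(t)=\int_0^1\one\{\phi(t)>w\}\,dw$ and $\phi$ is monotone, $\phi(\widetilde M/Q^2)$ is an average of indicators $\one\{\widetilde M\in J\}$ of intervals $J\subseteq\{-Q^2,\dots,Q^2\}$. It suffices to treat one such indicator.

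Let $N=2Q^2+1$. Fourier inversion on $\Z_N$ gives
\[
\one\{\widetilde M\in J\}=\sum_{|r|\le Q^2}c_r\,e^{2\pi\mathrm i r\widetilde M/N},
\qquad c_r=\frac1N\sum_{t\in J}e^{-2\pi\mathrm i rt/N}.
\]
For $r\ne0$, summing the geometric series gives $|c_r|\le1/(N|\sin(\pi r/N)|)\le1/(2|r|)$. Thus $\sum_{r\ne0}|c_r|=O(L_\lambda)$. The term $r=0$ is constant. Each other exponential equals $\chi_y(F(x))$ for
\[
\Gamma=\Z_N^d,\qquad F(x)=\tilde f(x)\bmod N,\qquad \chi_y(z)=e^{2\pi\mathrm i r\langle z,\tilde g(y)\rangle/N}.
\]
Apply Lemma~\ref{lem:char} with $D=\lceil d\log N\rceil=O(dL_\lambda)$, sum over $r$, and use \eqref{eq:round}. This yields
\begin{equation}\label{eq:dim}
\bigl|\E_1\phi(M)-\E_0\phi(M)\bigr|\le O\bigl(L_\lambda^{5/2}\sqrt{d/(k\ell)}\bigr).
\end{equation}

For the other bound, let $G$ be a $Q\times d$ matrix with independent $N(0,1/Q)$ entries. For vectors $z,z'$ in the unit ball, including $z=z'$, the variable $\langle Gz,Gz'\rangle$ has mean $\langle z,z'\rangle$ and variance at most $2/Q$. Put $f'=Gf/\max\{1,\|Gf\|\}$ and $g'=Gg/\max\{1,\|Gg\|\}$. For every pair of prompts,
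\[
|\langle f',g'\rangle-M|\le|\langle Gf,Gg\rangle-M|+(\|Gf\|^2-1)_++(\|Gg\|^2-1)_+,
\]
and the right side has expectation at most $3\sqrt{2/Q}$ over $G$. Apply \eqref{eq:dim} to $f',g'$ in dimension $Q$ and average over $G$. The advantage of $\phi(M)$ is then at most
\[
O\left(L_\lambda^{5/2}\sqrt{\frac Q{k\ell}}+\frac1{\lambda\sqrt Q}\right)
=O\left(\frac{L_\lambda^{5/2}}{(\lambda^2k\ell)^{1/4}}\right).\qedhere
\]
\end{proof}

\subsection{Matching guarantee for a random embedding}\label{sec:random}

Give each response $s$ an independent standard Gaussian vector $\xi_s\in\R^d$, and embed a list $x$ as the coordinatewise sign of $\sum_a\xi_{x_a}$. This is the hashing scheme of \citet{charikar02}.

\begin{theorem}[AUC of a random embedding]\label{thm:random}
For all $d,k,\ell,n$, there is a shared embedding into $\{-1,1\}^d$ with
\[
\AUC\ge\max\left\{\frac12+\frac1{16}\min\left\{1,\sqrt{\frac d{k\ell}}\right\},\ 1-e^{-d/(10k\ell)}\right\}-\frac{2(k+\ell)^2}n.
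\]
\end{theorem}

The proof is a standard calculation, given in Appendix~\ref{app:random}. Together with Corollary~\ref{cor:auc}, it shows that for large $n$ the optimal AUC is $\frac12+\widetilde\Theta(\min\{1,\sqrt{d/(k\ell)}\})$.

\begin{remark}
The case $\ell=1$ describes a cache that compares the new prompt with a stored \emph{response}. If every prompt has $k$ acceptable responses, this comparison needs dimension $\widetilde\Theta(k)$, whereas comparing two prompts needs $\widetilde\Theta(k^2)$. Changing the prediction target therefore gives a quadratic saving that no change of loss function can give.
\end{remark}

\section{Prompt Streaming with Caching}\label{sec:stream}

Pairwise accuracy does not immediately determine the behavior of a cache, since the cache selects a nearest neighbor and its contents depend on its earlier decisions. In this section, we analyze the streaming experiment of \citet[Section 4.3]{zhu24} on our dataset.

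Let $k=\ell$ and let the embedding be shared. Draw $m$ pairs from $\mu_1$ and $m$ pairs from $\mu_0$, all independently. The resulting $T=4m$ prompts arrive in any order that is independent of their contents, for example a uniformly random one. Algorithm~\ref{alg:cache} restates the caching procedure.

\begin{algorithm}[h]
\caption{Threshold cache of unlimited size \citep[Algorithm 4]{zhu24}}\label{alg:cache}
\begin{algorithmic}[1]
\STATE \textbf{Input:} prompts $q_1,\dots,q_T$, a shared embedding, threshold $\tau$.
\STATE $\mathcal C\gets\emptyset$, $\texttt{nC}\gets0$, $\texttt{nF}\gets0$.
\FOR{$t=1,\dots,T$}
\STATE Let $q\in\mathcal C$ maximize $\simi(q_t,q)$, with ties going to the oldest entry.
\IF{$\mathcal C=\emptyset$ or $\simi(q_t,q)\le\tau$}
\STATE Call the LLM and add $q_t$ to $\mathcal C$.
\ELSE
\STATE Increase $\texttt{nC}$ by one if $P^\star(q_t,q)=1$, and increase $\texttt{nF}$ by one otherwise.
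\ENDIF
\ENDFOR
\STATE \textbf{Output:} $\texttt{efficiency}=(\texttt{nC}-\texttt{nF})/m$.
\end{algorithmic}
\end{algorithm}

We count a hit as correct whenever the two prompts have a common response. \citet{zhu24} require that the particular stored response be acceptable. That rule can only lower the efficiency, so part (i) below holds for it too. Part (ii) uses our rule.

\begin{theorem}[Optimal caching efficiency]\label{thm:stream}
Let $n\ge(T\ell)^8$.
\begin{enumerate}
\item[(i)] For every shared embedding of dimension $d$ satisfying Assumption~\ref{as:bits}, and every $\tau$,
\[
\E[\texttt{efficiency}]\le O\left(L_b^{5/2}\,\frac{\sqrt d}\ell+\frac{\log T}T\right).
\]
\item[(ii)] If $d\ge640\log(T\ell)$, then some shared embedding into $\{-1,1\}^d$ and some $\tau$ achieve
\[
\E[\texttt{efficiency}]\ge\Omega\left(\min\left\{1,\frac1\ell\sqrt{\frac d{\log(T\ell)}}\right\}\right).
\]
If $d\ge640\,\ell^2\log(T\ell)$, they achieve $\E[\texttt{efficiency}]\ge1-5(T\ell)^{-6}$.
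\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:stream}. For $T\ge\ell$ and $d\ge640\log(T\ell)$, the optimal efficiency is therefore $\widetilde\Theta(\min\{1,\sqrt d/\ell\})$.

\begin{remark}
The obstacle is the inner product and not the length of the key. Hash each response to $O(\log(T\ell))$ bits, and declare a hit when two prompts share a hash value. By a union bound, no two distinct responses in the stream collide, except with probability $1/T$. This cache finds every reusable pair with keys of $O(\ell\log(T\ell))$ bits. An embedding with the same number of bits, and polylogarithmic $b$, has efficiency $\widetilde O(\ell^{-1/2})$ when $T\ge\ell$.
\end{remark}

\section{Conclusions}

In this paper, we gave one dataset that is hard for every embedding, and determined the optimal AUC and caching efficiency on it up to logarithmic factors. The required dimension is the product of the numbers of acceptable responses, and training cannot improve substantially on a random embedding.

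The bounds are asymptotic and do not explain the particular numbers measured by \citet{zhu24}. They also lose powers of $b$ or $\log(1/\lambda)$, so they do not rule out smaller dimensions with polynomially many bits per coordinate. Removing this dependence, and finding the exact dependence on the stream length, are natural next questions.

\appendix

\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:product}}\label{app:product}

We use the hypercontractive inequality (\citealp{bonami70}; see \citealp[Chapter 9]{od14}). For a real function $H$ of independent uniform signs $\varepsilon$, write $\widehat H(U)=\E[H(\varepsilon)\prod_{e\in U}\varepsilon_e]$. Then, for every $\rho\in(0,1]$,
\begin{equation}\label{eq:hyper}
\sum_U\rho^{|U|}\widehat H(U)^2\le\bigl(\E|H|^{1+\rho}\bigr)^{2/(1+\rho)}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
\emph{Step 1: one stored prompt and $j$ new prompts.}
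Draw the following objects independently and uniformly:
\begin{itemize}
\item a table $\mathcal T$, consisting of two responses $t_{i,a}^{+1},t_{i,a}^{-1}$ for each $(i,a)\in I\times[k]$, and one response $y_i$ for each $i\in[\ell]\setminus I$;
\item signs $\varepsilon\in\{-1,1\}^{I\times[k]}$;
\item positions $\mathbf a=(a_i)_{i\in I}\in[k]^I$.
\end{itemize}
For $i\in I$, define a new prompt $x^i$ and an entry $y_i$ of the stored prompt by
\[
x^i=\bigl(t_{i,a}^{\varepsilon_{i,a}}\bigr)_{a\in[k]},\qquad y_i=t_{i,a_i}^{+1}.
\]
Also set
\[
S=\sum_{i\in I}F(x^i)\in\Gamma,\qquad \varepsilon_{\mathbf a}=\prod_{i\in I}\varepsilon_{i,a_i},\qquad W(y)=\prod_{i\in I}\Delta(\chi_y,y_i).
\]
The list $y$ is uniform on $[n]^\ell$ and is a function of $(\mathcal T,\mathbf a)$. The sum $S$ is a function of $(\mathcal T,\varepsilon)$.

\emph{Step 2: the sum predicts a parity.}
The random variables with different indices $i$ form independent blocks, and $y_i$ depends only on block $i$. So, given $y$, the pairs $(x^i,\varepsilon_{i,a_i})$ for $i\in I$ are independent, and each $\varepsilon_{i,a_i}$ is a uniform sign. If this sign is $+1$, then $x^i$ has the entry $y_i$ at a uniform position and independent uniform entries elsewhere. If it is $-1$, then $x^i$ is uniform on $[n]^k$. Therefore
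\[
\E\bigl[\varepsilon_{i,a_i}\chi_y(F(x^i))\mid y\bigr]=\tfrac12\Delta(\chi_y,y_i).
\]
Since $\chi_y(S)=\prod_{i\in I}\chi_y(F(x^i))$, we obtain
\[
\E\bigl[\varepsilon_{\mathbf a}\,\chi_y(S)\mid y\bigr]=2^{-j}W(y).
\]
Let $\beta=\E[\varepsilon_{\mathbf a}\mid\mathcal T,\mathbf a,S]$. The quantity $\chi_y(S)\overline{W(y)}$ is a function of $(\mathcal T,\mathbf a,S)$. By the Cauchy--Schwarz inequality,
\[
2^{-j}\,\E|W|^2=\E\bigl[\varepsilon_{\mathbf a}\chi_y(S)\overline W\bigr]
=\E\bigl[\beta\,\chi_y(S)\overline W\bigr]\le\sqrt{\E\beta^2}\sqrt{\E|W|^2}.
\]
Hence
\begin{equation}\label{eq:Wbeta}
\E|W|^2\le4^j\,\E\beta^2.
\end{equation}

\emph{Step 3: a short message predicts few parities.}
Fix $\mathcal T$. The value of $S$ partitions the cube of signs into at most $e^D$ nonempty sets $A$, with uniform measures $p_A$. The positions $\mathbf a$ are independent of $\varepsilon$. So, when $\varepsilon\in A$,
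\[
\beta=\widehat{\one_A}(U_{\mathbf a})/p_A,\qquad U_{\mathbf a}=\{(i,a_i):i\in I\}.
\]
The $k^j$ sets $U_{\mathbf a}$ are distinct and have size $j$. Put $\theta=2\rho/(1+\rho)\le1$. Applying \eqref{eq:hyper} to each $\one_A$, and then using concavity of $p\mapsto p^{1-\theta}$, gives
\[
\E[\beta^2\mid\mathcal T]=\frac1{k^j}\sum_A\frac1{p_A}\sum_{\mathbf a}\widehat{\one_A}(U_{\mathbf a})^2
\le\frac1{(k\rho)^j}\sum_Ap_A^{1-\theta}\le\frac{e^{\theta D}}{(k\rho)^j}.
\]
Choose $\rho=j/\max\{D,j\}$, so that $\theta D\le2\rho D\le2j$. The lemma follows from \eqref{eq:Wbeta} and $4e^2\le30$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:char}}\label{app:char}

\begin{proof}
Set $h=\sqrt{\ell/(kD)}$, so that $Dh=\ell/(kh)$ and $Dh/\ell=\sqrt{D/(k\ell)}$. By \eqref{eq:adv}, it suffices to prove
\begin{equation}\label{eq:goal}
\E_y\Bigl|\sum_{i=1}^\ell\Delta(\chi_y,y_i)\Bigr|\le O(Dh\log(2\ell)).
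\end{equation}
Write $\Delta=\Delta^>+\Delta^\le$, where $\Delta^>=\Delta\,\one\{|\Delta|>h\}$.

\emph{Large terms.}
Let $z_1\ge\dots\ge z_\ell$ be the numbers $|\Delta(\chi_y,y_i)|$ in decreasing order. Then $z_j^{2j}\le\sum_{|I|=j}\prod_{i\in I}|\Delta(\chi_y,y_i)|^2$. Lemma~\ref{lem:product} and $\binom\ell j\le(e\ell/j)^j$ give
\[
\E z_j^{2j}\le\left(\frac{100\,h^2D\max\{D,j\}}{j^2}\right)^j.
\]
By Jensen's inequality, $\E z_j\le10Dh/j$ for $j\le D$, and $\E z_j\le10h$ for $D<j\le200D$. For $j>200D$,
\[
\E\bigl[z_j\one\{z_j>h\}\bigr]\le h\,\E(z_j/h)^{2j}\le h\,2^{-j}.
\]
Summing over $j\le\ell$ yields $\E\sum_i|\Delta^>(\chi_y,y_i)|\le O(Dh\log(2\ell))$.

\emph{Small terms.}
Fix a character $\chi$ and let $s$ be uniform on $[n]$. Then $\E\Delta(\chi,s)=0$. The functions $\E[\chi(F(x))\mid x_a]-\E\chi(F(x))$, for $a\in[k]$, are projections of $\chi(F(x))$ onto mutually orthogonal subspaces. Their squared norms thus sum to at most $1$. By convexity,
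\[
\E|\Delta(\chi,s)|^2\le\frac1k,\qquad\text{and so}\qquad
|\E\Delta^\le(\chi,s)|=|\E\Delta^>(\chi,s)|\le\frac1{kh}.
\]
The means of the $\ell$ small terms therefore contribute at most $\ell/(kh)=Dh$, for every $\chi$.

Let $\zeta(s)$ be plus or minus the real or imaginary part of $\Delta^\le(\chi,s)-\E\Delta^\le(\chi,\cdot)$. As $\chi$ varies, there are at most $4e^D$ such functions. Each has mean zero, variance at most $1/k$, and absolute value at most $2h$. Since $e^t\le1+t+t^2$ for $|t|\le1$,
\[
\E\exp\Bigl(\frac1{2h}\sum_{i=1}^\ell\zeta(y_i)\Bigr)\le\exp\Bigl(\frac\ell{4h^2k}\Bigr)=e^{D/4}.
\]
Summing over $\zeta$ and using Jensen's inequality gives
\[
\E\max_\zeta\sum_{i=1}^\ell\zeta(y_i)\le2h\bigl(\log4+D+D/4\bigr)=O(Dh).
\]
Hence $\E\max_\chi|\sum_i\Delta^\le(\chi,y_i)|=O(Dh)$. Adding the two parts proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:auc}}\label{app:cor}

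\begin{proof}
Take $f=u/\|u\|$ and $g=v/\|v\|$, so that $M=\simi$. We have $P^\star=1$ under $\mu_1$ and $\E_0P^\star\le k\ell/n$. Thus
\[
\E_\mu|P^\star-P_{\lambda,c}|\ge\frac12\E_1(1-P_{\lambda,c})+\frac12\E_0(P_{\lambda,c}-P^\star)
\ge\frac12-\frac{k\ell}{2n}-\frac12\bigl(\E_1P_{\lambda,c}-\E_0P_{\lambda,c}\bigr).
\]
The first claim follows from Theorem~\ref{thm:main} with $\phi(t)=\sigma(t/\lambda-c)$.

Under Assumption~\ref{as:bits}, the number $M|M|$ is rational, with denominator $\|u(x)\|^2\|v(y)\|^2\le(d4^b)^2$. The map $t\mapsto t|t|$ is injective and $2$-Lipschitz on $[-1,1]$. So any two distinct values of $\simi$ differ by at least
\begin{equation}\label{eq:gap}
\lambda_b=\tfrac12(d4^b)^{-4}.
\end{equation}
By linear interpolation, every nondecreasing $[0,1]$-valued function of these values extends to a nondecreasing $(1/\lambda_b)$-Lipschitz function. Theorem~\ref{thm:main} applies to it, with $L_{\lambda_b}=O(L_b)$. The choice $\phi(t)=\one\{t>\tau\}$ gives the claim on thresholds. The choice $\phi(t)=\mu_0(M<t)+\frac12\mu_0(M=t)$ has $\E_1\phi(M)=\AUC$ and $\E_0\phi(M)=\frac12$, which gives the claim on the AUC.
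\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}\label{app:random}

\begin{proof}
We bound the AUC on average over the vectors $\xi_s$. Draw one pair from $\mu_1$ and one from $\mu_0$. Except with probability at most $2(k+\ell)^2/n$, their entries are all distinct apart from the planted repetition. Condition on such lists.

Two jointly Gaussian centered variables with correlation $r$ have the same sign with probability $\frac12+\frac1\pi\arcsin r$. For the positive pair, $r=1/\sqrt{k\ell}$ in each coordinate. Let $Z_\gamma$ denote a sum of $d$ independent signs, each equal to $+1$ with probability $\frac12+\gamma$. The two similarities are then distributed as $Z_{\gamma_*}/d$ and $Z_0'/d$, where $Z_0'$ is an independent copy of $Z_0$ and $\gamma_*\ge1/(\pi\sqrt{k\ell})$. It remains to bound $\alpha(\gamma_*)$, where
\[
\alpha(\gamma)=\tfrac12+\tfrac12\E\sign(Z_\gamma-Z_0').
\]
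Hoeffding's inequality gives $\alpha(\gamma_*)\ge1-e^{-d\gamma_*^2}\ge1-e^{-d/(10k\ell)}$.

For the other bound, note that $\alpha$ is nondecreasing, and take $\gamma=\min\{\gamma_*,1/(4\sqrt d)\}$. The likelihood ratio of $Z_\gamma$ to $Z_0$ at $z$ is $(1-4\gamma^2)^{d/2}e^{z\operatorname{artanh}(2\gamma)}$, and $(1-4\gamma^2)^{d/2}\ge3/4$. The function $\psi(z)=\E\sign(z-Z_0')$ is odd and nondecreasing. Therefore
\begin{align*}
\alpha(\gamma)-\tfrac12
&=\tfrac12(1-4\gamma^2)^{d/2}\,\E\bigl[\psi(Z_0)\sinh\bigl(Z_0\operatorname{artanh}(2\gamma)\bigr)\bigr]\\
&\ge\tfrac34\gamma\,\E[Z_0\psi(Z_0)]=\tfrac38\gamma\,\E|Z_0-Z_0'|.
\end{align*}
The variable $X=Z_0-Z_0'$ is a sum of $2d$ uniform signs, so $\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}\ge\sqrt{2d/3}$. We conclude that
$\alpha(\gamma_*)-\frac12\ge\frac14\gamma\sqrt d\ge\frac1{16}\min\{1,\sqrt{d/(k\ell)}\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stream}}\label{app:stream}

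Call two prompts \emph{partners} if they form one of the $m$ pairs drawn from $\mu_1$. Throughout, we condition on the order of arrival.

\begin{proof}[Proof of part (i)]
Any two prompts that are not partners are independent and uniform. So the expected number of correct hits between non-partners is at most $\binom T2\ell^2/n\le1$. We now bound the number of hits between partners.

Replace $\tau$ by the largest value of $\simi$ that is at most $\tau$, or by $-2$ if there is none. This does not change the algorithm. Number the $2m$ pairs by the arrival time of their earlier member. In pair $r$, call the earlier prompt $y^r$ and the later prompt $x^r$. Since $k=\ell$, both $\mu_0$ and $\mu_1$ are symmetric, so this naming does not affect the law of the pair.

Let $\mathcal C_r$ be the cache just before $y^r$ arrives. It depends only on pairs $1,\dots,r-1$, and is thus independent of $(x^r,y^r)$. Define
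\[
\theta_r(x)=\max\bigl(\{\tau\}\cup\{\simi(x,q):q\in\mathcal C_r\}\bigr),\qquad
A_r(x)=\{y:\theta_r(y)=\tau,\ \simi(x,y)>\theta_r(x)\}.
\]
The prompt $y^r$ is stored exactly when $\theta_r(y^r)=\tau$. Entries are never removed, and ties go to the oldest entry. Hence $x^r$ can be served by $y^r$ only if $y^r\in A_r(x^r)$.

\emph{The event is rare for independent prompts.}
Fix $x$, and let $h_r$ be the uniform measure of $A_r(x)$. We always have $A_{r+1}(x)\subseteq A_r(x)$. Given $\mathcal C_r$, the prompt $y^r$ lies in $A_r(x)$ with probability $h_r$. In that case it is uniform on $A_r(x)$ and is stored, and every element of $A_{r+1}(x)$ is strictly more similar to $x$ than $y^r$ is. By symmetry, the expected measure of such elements of $A_r(x)$ is at most $h_r/2$. Thus
\[
\E h_{r+1}\le\E h_r-\tfrac12\E h_r^2\le\E h_r-\tfrac12(\E h_r)^2,
\]
and induction gives $\E h_r\le2/(r+1)$. Averaging over $x$,
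\begin{equation}\label{eq:record}
\E\,\mu_0\bigl(y\in A_r(x)\bigr)\le\frac2{r+1}.
\end{equation}

\emph{A shared response barely helps.}
Condition on $\mathcal C_r$, write $\bar v=v/\|v\|$, and set
\[
f(x)=\tfrac13\bigl(\bar v(x),\,-\theta_r(x),\,-\sqrt3\bigr),\qquad
g(y)=\tfrac13\bigl(\bar v(y),\,1,\,\sqrt3\,\one\{\theta_r(y)\ne\tau\}\bigr).
\]
Since $\theta_r\in[-2,1]$, these vectors lie in the unit ball of $\R^{d+2}$. By \eqref{eq:gap}, their inner product is at least $\lambda_b/9$ if $y\in A_r(x)$. Otherwise it is at most $0$. Apply Theorem~\ref{thm:main} to the ramp $\phi$ that rises from $0$ to $1$ on $[0,\lambda_b/9]$. It gives
\[
\mu_1\bigl(y\in A_r(x)\bigr)\le\mu_0\bigl(y\in A_r(x)\bigr)+O\bigl(L_b^{5/2}\sqrt d/\ell\bigr).
\]
Summing over the $m$ pairs of partners and using \eqref{eq:record}, we obtain
$\E[\texttt{nC}]\le O(\log T+mL_b^{5/2}\sqrt d/\ell)$. Dividing by $m$ proves the claim.
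\end{proof}

\begin{proof}[Proof of part (ii)]
We combine the embedding of Theorem~\ref{thm:random} with consistent subsampling of the responses \citep{broder97}. Let
\[
w=\min\left\{\ell,\left\lfloor\sqrt{\frac d{640\log(T\ell)}}\right\rfloor\right\}\ge1,\qquad
\tau=\frac1{2\pi w},\qquad\eta=(T\ell)^{-6}.
\]
If $w=\ell$, keep every response. Otherwise keep each response independently with probability $w/(4\ell)$. Draw independent standard Gaussian vectors $\xi_s\in\R^d$ for all responses $s$, and $\xi'_x\in\R^d$ for all lists $x$. Set
\[
v(x)=\sign\Bigl(\xi'_x+\sum_{a:\,x_a\text{ is kept}}\xi_{x_a}\Bigr).
\]

Except with probability at most $(T\ell)^2/(2n)\le\eta/2$, all entries in the stream are distinct apart from the $m$ planted repetitions. Condition on such a stream. Call a pair of partners \emph{visible} if their common response is kept and each list has at most $w$ kept entries. If $w=\ell$, every pair of partners is visible, and we put $p=1$. Otherwise, by Markov's inequality, the other $2\ell-2$ entries of the pair contain $w$ or more kept responses with probability at most $1/2$. The pair is then visible with probability at least $p=w/(8\ell)$.

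Now condition also on the kept responses. Each similarity is an average of $d$ independent signs. Its mean is $0$ for non-partners. For a visible pair, the underlying Gaussians have correlation at least $1/(w+1)$, so the mean is at least $\frac2\pi\arcsin\frac1{w+1}\ge2\tau$. By Hoeffding's inequality, each of these similarities falls on the wrong side of $\tau$ with probability at most $e^{-d\tau^2/2}\le(T\ell)^{-8}$. By a union bound, none does, except with probability at most $\eta/2$.

On this event there are no false hits, the earlier member of each visible pair is stored, and the later member is a correct hit. The efficiency is then at least the fraction of pairs of partners that are visible. In all cases it is at least $-4$. Hence $\E[\texttt{efficiency}]\ge p-5\eta$ on average over the embedding, and so for some fixed embedding. This is $1-5\eta$ when $w=\ell$, and at least $w/(16\ell)$ otherwise. Both claims follow.
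\end{proof}

\end{document}
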